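# The Critical Dimension for Root n Semi Parametric Quantile Regression over Hölder Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of $\beta_0$ when the $q$th conditional quantile of $Y$ is $g(X)+Z'\beta_0$ with $X\in[0,1]^d$. The sample is i.i.d., $Z$ is bounded and not a function of $X$, and the design density and the error density near zero are bounded away from zero. The function $g$ is $s$-Hölder. The joint density of the regressors and the error is $t$-Hölder in $x$ and $r$-Hölder in the error. Put

$$d^*=\max\Big\{\min(s,\,2t),\ \min\big(2sr,\ 4s,\ 2s+(2-1/r)_+\,t\big)\Big\}.$$

If $d<d^*$, an estimator tuned to the known smoothness class is root n normal uniformly over the model, and it attains Lee's efficiency bound at every law in the model. If $d>d^*$ and the class has a large enough radius, every estimator is slower than root n by a power of $n$ in the worst case. In particular, when $s>d$ and $t>d/2$, an arbitrarily small $r>0$ suffices, with no independence or location-scale restriction on the error. The case $d=d^*$ is left open.

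JEL codes: C14, C21. **Key words:** quantile regression, semi parametric efficiency, smoothing, minimax lower bound.

## 1 Introduction

Linear quantile regression is root n normal when the error density is continuous and positive at the quantile of interest (Koenker and Bassett 1978). The semi linear model

$$Y=g(X)+Z'\beta_0+\varepsilon,\qquad P[\varepsilon\le 0\mid X,Z]=q\tag{I}$$

leaves the effect of $d$ controls unspecified, in the hope that the slope keeps this rate. Lee (2003) derived the efficiency bound and attained it when $g$ has smoothness $s>3d/2$. General first order arguments ask for a first stage converging faster than $n^{-1/4}$, which for Hölder classes means $s>d/2$ (Chen, Linton and Van Keilegom 2003).

Krief (2009) proposed to pay for the dimension with the smoothness of the error density instead. He combines the demeaning of Robinson (1988) with a smoothed check function (Horowitz 1998). He keeps the nuisance functions twice differentiable in every dimension, and asks for $r>2+d$ derivatives of the error density. His result also uses $E[\varepsilon|X]=E[\varepsilon]$ and a stochastic equicontinuity condition, which is assumed rather than derived. This leaves open whether the trade-off is a property of the problem, and what its terms are.

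We answer this question for the Hölder model of Section 5. The answer involves a third index, the smoothness $t$ of the joint density in the direction of the controls. Uniform root n estimation is possible below, and impossible above, the dimension

$$d^*=\max\Big\{\min(s,\,2t),\ \min\big(2sr,\ 4s,\ 2s+(2-1/r)_+\,t\big)\Big\}.\tag{II}$$

The second term shows that the trade-off exists and is limited. With a Lipschitz error density, the usual threshold $s=d/2$ cannot be lowered. Smoother densities can lower it, but never below $d/4$.

The first term is the more surprising one. Once $s>d$ and $t>d/2$, the error density needs only some positive Hölder exponent. A feature of the density sharp enough to bias the second stage is then also sharp enough to improve the first stage, by just the amount required.

The closest results concern conditional means. There the threshold is that two smoothness indices add up to $d/2$ (Donald and Newey 1994; Robins et al. 2008, 2009; Liu et al. 2017). Zhang, Liu and Zhang (2026) extend higher order estimators to unconditional quantile treatment effects, where the parameter inside the indicator function is finite dimensional. In (I) the whole function $g$ is inside the indicator, which is why $r$ matters. Chiang and Wu (2026) find a related role for density regularity in panel bias corrections.

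It is also known that an irregular endpoint of the error law speeds up nonparametric regression (Hall and Van Keilegom 2009; Jirak, Meister and Reiß 2014). Here the irregular features may or may not exist, have unknown form, and change with $x$. To our knowledge neither (II) nor the sufficiency of its first term has been published.

Section 2 recalls the efficiency bound and Section 3 explains (II) informally. Sections 4 to 6 give the estimation strategy, the assumptions and the results. Section 7 constructs the two scores used by the estimator. Proofs are in the Appendix.

## 2 The Semi Parametric Efficiency Bound

Let $p$ be the density of $X$, let $f_*=f(0|X,Z)$ be the conditional error density at zero, and let $\bar Z=(1,Z')'$. For a positive weight $\omega(x,z)$ define

$$w(x)=p(x)\,E[\omega f_*\bar Z\bar Z'\mid X=x],$$

with blocks $w_{00}$ (a scalar), $w_{10}$ and $w_{11}$. Put

$$\Gamma=\frac{w_{10}}{w_{00}},\qquad H=\int\Big(w_{11}-\frac{w_{10}w_{10}'}{w_{00}}\Big)dx=E[\omega f_*(Z-\Gamma)(Z-\Gamma)'].$$

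The infeasible score is

$$S_0=\omega\,(Z-\Gamma(X))\,(q-1\{\varepsilon\le0\}).$$

An estimator with influence function $H^{-1}S_0$ has asymptotic variance

$$\Sigma_\omega=q(1-q)\,H^{-1}E[\omega^2(Z-\Gamma)(Z-\Gamma)']\,H^{-1}.$$

At $\omega=f_*$ this is the efficiency bound of Lee (2003), which we denote by $\mathcal V$.

## 3 Motivation

This section is heuristic and is not used in the proofs.

In general $g$ can be estimated only with an error of order $a=n^{-s/(2s+d)}$. An error $\Delta$ in $g$ moves the conditional mean of the indicator by $F(\Delta|X,Z)-q$. Demeaning $Z$ removes the part that is linear in $\Delta$. Smoothness of order $r$ lets us correct polynomial terms, down to a remainder $a^{1+r}$. This remainder is negligible when $d<2sr$.

The corrections must themselves be estimated. The term in $\Delta^2$ requires $d<4s$. The linear term involves the density at the single point $\varepsilon=0$. Localizing there adds $t/r$ to the effective dimension and leads to $2(s+t)>d+t/r$.

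Now suppose that $r$ is small. If $F$ departs from linearity by $\delta$ over an interval of length $b$, the density has a ripple of width $b$ and height $\delta/b$. The ripple runs parallel to the graph of $g$. It matters only if $\delta\ge n^{-1/2}$, so take $\delta=n^{-1/2}$.

On a cube of side $b^{1/s}$, the function $g$ is a polynomial to within $b$. The ripple can be seen on such a cube if $nb^{d/s}\,b\,(\delta/b)^2$ is large, that is, if $s>d$.

The profile of the ripple is polynomial in $x$ over a larger cube, of side $\bar h$ with $\bar h^t=\delta/b$. Following the ripple therefore determines $g$ on that cube up to a bounded number of unknowns. Quantile regression estimates them with error $(n\bar h^d)^{-1/2}$. This is below $b$ if $t>d/2$, and the ripple then no longer does harm.

## 4 The Estimation Strategy

The first stage (Lemma 2) provides preliminary estimates $\tilde\beta$ and $\tilde g$, a weight $\omega$, and an estimate $\tilde w$ of the corresponding $w$. Substituting $\tilde w$ for $w$ gives $\tilde\Gamma$ and $\tilde H$.

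The second stage is a bounded number of Newton steps

$$\tilde\beta\ \leftarrow\ \tilde\beta+\tilde H^{-1}\hat E[S].\tag{III}$$

The score $S$ is rebuilt at each step as in Section 7, and $\hat E$ averages over observations not used before. Each step has a deterministic accuracy level $\mu$. It starts at $a$ and is replaced after the step by $\max(n^{-c}\mu,n^{-1/2})$, for a small fixed $c>0$. When $\mu=n^{-1/2}$, a last step averages over all remaining observations and gives $\hat\beta$. We let $\hat\Sigma$ be the sample analogue of $\Sigma_\omega$ on those observations, using $\tilde\Gamma$ and $\tilde H$.

We use the following notation.

(1) $\|\cdot\|_{C^\alpha}$ is the Hölder norm. It bounds the derivatives of order less than $\alpha$, and the Hölder constant of the highest of them with exponent $\alpha-\lceil\alpha\rceil+1$. The supremum norm on a cube $Q$ is $\|\cdot\|_Q$. Vectors carry the maximum norm.

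(2) $a=n^{-s/(2s+d)}$, $\kappa=n^{-\eta}$ and $\delta=\kappa n^{-1/2}$. The number $\eta>0$ is fixed and small enough. The sample size is always taken large.

(3) $C$ and $c$ are positive constants that depend only on the constants of the model and on $\eta$, and may change between occurrences. Both $A\lesssim B$ and $A=\tilde O(B)$ mean $|A|\le C(\log n)^CB$. The abbreviation w.p.a.1 means with probability tending to one, uniformly over the model.

(4) A *block* is a set of $m=\lfloor n/\log n\rfloor$ observations not used before. Only a bounded number of blocks is needed. $E$ integrates over a new observation with all estimates held fixed.

(5) Let $\ell=\lceil s+t+rs\rceil$. Polynomials have degree at most $\ell$ unless stated otherwise, and they form a space of dimension $N$. $\Pi_Q$ is the $L^2(Q)$ projection on polynomials of degree at most $2\ell$. Its kernel $\Pi_Q(x,x')$ is bounded by $C/|Q|$. $\Pi_j$ applies $\Pi_Q$ on every dyadic cube of side $2^{-j}$. Finally, $D_0=\Pi_0$ and $D_j=\Pi_j-\Pi_{j-1}$.

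(6) $k$ is an even Schwartz function whose Fourier transform equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. We write $k_b=k(\cdot/b)/b$. Convolutions act on the error variable.

(7) $\rho_q(u)=u(q-1\{u\le0\})$ is the check function.

## 5 The Model

Fix $q\in(0,1)$, integers $d,K\ge1$, and numbers $s,t,r>0$ and $L\ge1$. We observe an i.i.d. sample of $(Y,X,Z)$. The model $\mathcal P$ consists of the laws that satisfy the following assumptions.

**Assumption 1:** (I) holds with $X\in[0,1]^d$, $Z\in[-L,L]^K$, $|\beta_0|\le L$ and $\|g\|_{C^s}\le L$.

**Assumption 2:** For some probability measure $\nu$ on $[-L,L]^K$, the triplet $(X,Z,\varepsilon)$ has a density $f(x,z,e)$ with respect to $dx\,\nu(dz)\,de$, and

$$\sup_{z,e}\|f(\cdot,z,e)\|_{C^t}\le L,\qquad \sup_{x,z}\|f(x,z,\cdot)\|_{C^r}\le L.$$

**Assumption 3:** $1/L\le p(x)\le L$. The conditional density $f(e|x,z)$ is at most $L$, and is at least $1/L$ for $|e|\le1/L$.

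**Assumption 4:** The smallest eigenvalue of $E[\mathrm{Var}(Z|X)]$ is at least $1/L$.

**Comments:** The measure $\nu$ is unknown, so $Z$ may be discrete, continuous or mixed. No moment of $\varepsilon$ is required.

The shape of the error law may change with both regressors. For an example with large $t$ and small $r$, take a design that is smooth in $x$ and a mixture $f(e|x,z)=\sum_ic_i(x,z)f_i(e)$. The weights are smooth, and the components are rough densities with $q$th quantile zero. By contrast, a scale family built on an everywhere rough density will typically have a small $t$.

## 6 Results

**Proposition 1 (attainability).** *Suppose that $d<d^*$. The estimator of Section 4, which uses $s,t,r$ and $L$, has the following properties.*

*(i) Uniformly over $\mathcal P$, $\sqrt n\,\hat\Sigma^{-1/2}(\hat\beta-\beta_0)\rightsquigarrow\mathcal N(0,I_K)$. The eigenvalues of $\hat\Sigma$ lie in $[c,C]$ w.p.a.1.*

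*(ii) For every fixed law in $\mathcal P$, $\sqrt n(\hat\beta-\beta_0)\rightsquigarrow\mathcal N(0,\mathcal V)$.*

**Proposition 2 (impossibility).** *Suppose that $d>d^*$ and that $L$ is large enough. There is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\check\beta}\ \sup_{P\in\mathcal P}P\big[\,|\check\beta-\beta_0|>n^{-1/2+c}\,\big]\ge\frac12,$$

*where the infimum is over all estimators. This remains true in the submodel where $X$ is uniform, $Z$ is uniform on $\{0,1\}^K$ and independent of $X$, the error has all moments, and $E[\varepsilon|X]=E[\varepsilon]$.*

**Comments:** Away from $d=d^*$, efficiency thus requires no more smoothness than the root n rate does. The boundary is not moved by knowing the design, by randomizing $Z$, or by Krief's mean independence condition. Solving (II) for $r$ gives the trade-off explicitly.

**Corollary.** *Let $L$ be large enough. Call root n estimation possible when Proposition 1 applies and impossible when Proposition 2 applies.*

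*(a) If $d<\min(s,2t)$, it is possible for every $r>0$.*

*(b) If $\min(s,2t)<d<\min(4s,2s+2t)$, it is possible for $r>r^*$ and impossible for $r<r^*$, where*

$$r^*=\max\Big\{\frac d{2s},\ \frac t{2s+2t-d}\Big\}.$$

*(c) If $d>4s$ or $d\ge2s+2t$, it is impossible for every $r$.*

**Comments:** The required smoothness is discontinuous in $t$. For $s>d$, it drops from $d/(2s)$ to zero as $t$ passes $d/2$.

The case $s=t=2$ is the one closest to Krief's twice differentiable nuisance functions:

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | $\ge8$ |
|---|---|---|---|---|---|---|---|---|
| threshold for $r$ | 0 | at most 1/2 | 3/4 | 1 | 5/4 | 3/2 | 2 | no $r$ suffices |

For $d=2$, the values $r\le1/2$ lie on the boundary $d=d^*$. In our model the condition $r>2+d$ is far more than is needed for $d\le7$, and it is not enough for $d\ge8$. This does not formally contradict Krief's corollary, which is pointwise and assumes equicontinuity.

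## 7 Bandwidth Selection and the Two Scores

Let $\theta=\beta_0-\tilde\beta$ be the current error. Throughout this section the conclusions of Lemma 2 hold, $n^{-1/2}\le\mu\le a$, and $|\theta|\lesssim\mu$. We need a score $S$ such that w.p.a.1

$$|E[S]-H\theta|\le n^{-c}\mu,\qquad E|S-S_0|^2\le n^{-c},\tag{IV}$$

with $c$ independent of $\mu$. There is one construction for each term of (II).

### 7.1 A rough error density

Assume $d<\min(s,2t)$. Lowering $t$ and $r$ only enlarges the model, up to the value of $L$, so we take $t\le s$ and $r\le d/s$. Put

$$R=Y-Z'\tilde\beta,\qquad W=\omega\bar Z\chi_0(R),\qquad b_0=\max(\mu,\,n^{-1/(2+r)})\le a.$$

Here $\chi_0$ is smooth, compactly supported, and equal to one on $[-L-1,L+1]$.

The bandwidths are the numbers $b=2^{-j}a\ge b_0/2$, $j\ge0$. Each comes with two dyadic partitions. The *small cubes* have the largest side $h$ with $h^s\le\kappa^2b$. The *large cubes* have the largest side $\bar h$ with $\bar h^d\le1/(nb^2)$. Since $b\le a$, we have $h\le\bar h$.

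For a small cube $Q$ of bandwidth $b$ and a polynomial $\pi$, compute on one block

$$T_Q(\pi)(x)=\hat E\big[1\{X\in Q\}\,W\,k_b(\pi(X)-R)\,\Pi_Q(x,X)\big].$$

This estimates the weighted density of $(X,R)$ along the graph of $\pi$. Define $\dot T_Q$ in the same way with $k_b'$ in place of $k_b$.

Let $\hat g_a$ be the piecewise Taylor polynomial of $\tilde g$ on the small cubes of bandwidth $a$. For each bandwidth with $b_0\le b<a$, proceed as follows.

**Detection.** Let $\hat M_Q=\sup_{\|\pi\|_Q\le n}\|\dot T_Q(\pi)\|_Q$. Call $Q$ *flagged* if $\hat M_Q\ge\delta/b^2$, and *passable* if $\hat M_Q\ge\kappa\delta/b^2$. Within each large cube, join passable cubes whose closures touch. A *cluster* is a connected component that contains a flagged cube.

**Continuation.** Fix a rooted spanning tree of each cluster. A *code* consists of a polynomial for the root, offsets $e_1,\dots,e_N$, and $\mathbb R^{K+1}$-valued polynomials $A_1,\dots,A_N$. All offsets and coefficients lie in the grid $\mathcal G=n^{-3}\mathbb Z\cap[-n/2,n/2]$.

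A code generates a piecewise polynomial on the cluster. If the parent of $Q$ has received $\pi^-$, then $Q$ receives a solution of

$$\min_\pi\ \max_{i\le N}\|T_Q(\pi+e_i)-A_i\|_Q\quad\text{subject to}\quad\|\pi-\pi^-\|_Q\le\kappa b.\tag{V}$$

**Selection.** Keep the generated functions that are uniformly within $\sqrt a$ of $\tilde g$, and add $\hat g_a$ to the list. On a second block, choose the function $G$ in the list that minimizes the sum of $\rho_q(R-G(X))$ over the observations in the cluster. This defines $\hat g_b$ on every cluster.

Finally, let $b(x)$ be the smallest bandwidth whose small cube at $x$ is flagged, and let $b(x)=a$ if there is none. This local choice is in the spirit of Lepski, Mammen and Spokoiny (1997). With $b=b(x)$, and $Q'$ the small cube of bandwidth $b/2$ containing $x$, put

$$\hat g(x)=\hat g_b(x),\qquad \hat\phi(x)=T_{Q'}(\hat g_b)(x).$$

Split $\hat\phi$ into its first coordinate $\hat\phi_0$ and the remaining coordinates $\hat\phi_1$, and set $\hat\Gamma=\hat\phi_1/\hat\phi_0$.

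**Proposition 3.** *If $d<\min(s,2t)$, then $S=\omega(Z-\hat\Gamma(X))(q-1\{R\le\hat g(X)\})$ satisfies (IV).*

**Comments:** A cluster can contain very many small cubes, yet its list has at most $n^C$ members. Selection therefore costs about as much as estimating one parameter per cluster.

### 7.2 A smooth error density

Assume $d<\min(2sr,\,4s,\,2s+(2-1/r)_+t)$. If $d<2s$, replace $r$ by $\min(r,1)$. If $d\ge2s$, then necessarily $r>1$. In this subsection

$$R=Y-\tilde g(X)-Z'\tilde\beta,\qquad V_0=\omega/\tilde w_{00}(X),\qquad V_1=\omega(Z-\tilde\Gamma(X)).$$

Each resolution level of the first stage error gets its own bandwidth. Let $J$ be the largest integer with $2^{Jd}\le\kappa^2n$. For $0\le j,l\le J$ put

$$\sigma_j^2=\max(a^2,\,2^{jd}/n),\qquad b_j=\sigma_j^2/\kappa,\qquad b_{jl}=(b_jb_l)^{1/3}.$$

For functions of $x$, define a linear and a quadratic correction:

$$\mathcal Lv=\sum_jk_{b_j}(R)\,D_jv(X),\qquad \mathcal B(v_1,v_2)=\frac12\sum_{j,l}k'_{b_{jl}}(-R)\,D_jv_1(X)\,D_lv_2(X).$$

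Given a function $\Psi$ of one observation, start from $v^{(0)}=0$ and iterate

$$v^{(i+1)}(x)=v^{(i)}(x)+\hat E\big[V_0\,(\Psi-\mathcal Lv^{(i)})\,\Pi_J(x,X)\big].\tag{VI}$$

Each iteration uses a new block. We stop after a large fixed number $I$ of iterations.

Let $\Psi_0=q-1\{R\le0\}$. If $d<2s$, put $\Psi_1=\Psi_0$. Otherwise run (VI) twice independently with input $\Psi_0$, call the outputs $v_1$ and $v_2$, and put $\Psi_1=\Psi_0-\mathcal B(v_1,v_2)$. In both cases let $v$ be the output of a new run with input $\Psi_1$.

**Proposition 4.** *If $d<\min(2sr,\,4s,\,2s+(2-1/r)_+t)$, then $S=V_1(\Psi_1-\mathcal Lv)$ satisfies (IV).*

**Comments:** Iteration (VI) estimates a truncated Neumann series without bias. That device, and the idea of trading one resolution against another, come from the theory of higher order influence functions (Robins et al. 2008; Liu et al. 2017). Here resolution in $x$ is traded against resolution in the error.

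## 8 Conclusion

In the Hölder model of Section 5, the dimension $d^*$ separates efficient root n estimation from polynomially slower rates. Smoothness of the error density can offset the dimension, as Krief suggested, but not beyond $d=4s$. When $s>d$, smoothness of order $t>d/2$ in the controls can replace it almost entirely.

We have not settled the boundary $d=d^*$, the exact minimax rate above it, or adaptation to unknown smoothness. The estimators are designed to establish what is attainable, and we make no claim about their finite sample performance.

## 9 Appendix

The four lemmas used below are stated and proved at the end. Many inequalities are checked at $\eta=0$, where they hold with a margin of a power of $n$. They then hold for all small $\eta>0$.

### Proposition 1

Work on the event of Lemma 2. Since $d<d^*$, Proposition 3 or 4 supplies a score satisfying (IV).

Consider a step with $|\theta|\lesssim\mu$. Since $E[S_0]=0$ and $\mu\ge n^{-1/2}$, Chebyshev's inequality and (IV) give

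$$\hat E[S]=\hat E[S_0]+H\theta+O(n^{-c}\mu)\quad\text{w.p.a.1.}$$

The eigenvalues of $H$ are at least $L^{-3}$, and $\tilde H=H+O(n^{-c})$. The value produced by (III) therefore satisfies

$$\tilde\beta-\beta_0=H^{-1}\hat E[S_0]+O(n^{-c}\mu)\quad\text{w.p.a.1.}$$

The first term is $\tilde O(n^{-1/2})$. This justifies the update of $\mu$, which reaches $n^{-1/2}$ in a bounded number of steps.

In the last step the remainder is $O(n^{-1/2-c})$ and the average has $n(1-o(1))$ terms. Given $\omega$, these terms are i.i.d., centered and bounded, with covariance $\Sigma_\omega$. The eigenvalues of $\Sigma_\omega$ lie in $[c,C]$, and $\hat\Sigma-\Sigma_\omega\to0$ in probability, uniformly. Lindeberg's theorem along an arbitrary sequence of laws and weights gives (i).

For a fixed law, $E(\omega-f_*)^2\to0$ in probability by Lemma 2. Both functions take values in $[1/L,L]$. Hence $\Gamma$ converges in $L^2$ to its value at $\omega=f_*$, and $\Sigma_\omega\to\mathcal V$. This gives (ii). ∎

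### Proposition 2

Take the design in the statement. Only the first coordinate of $Z$ will affect $Y$, so we may suppose $K=1$. Put $\tau=n^{-1/2}/\kappa$.

We construct two priors on $\mathcal P$, indexed by $\pm$. Under each prior the slope is constant, and the two slopes differ by at least $c\tau$. We show that the two mixture laws of the sample have total variation distance tending to zero. The proposition then follows by using an estimator as a test between the priors.

If $d>d^*$, one of four cases holds:

1. $d>2sr$ and $d>s$;
2. $d>2sr$ and $d>2t$;
3. $2sr\ge d>2s+(2-1/r)_+t$;
4. $d>4s$.

Let $F_0$ be the logistic distribution shifted so that $F_0(0)=q$, with density $f_0$. For each $i$ we have $|f_0^{(i)}(y-u)|\le C_if_0(y)$ when $|u|\le1$.

**A reduction for Cases 1 to 3.** Define $\beta_\pm$ by $F_0(\beta_\pm)=q\pm\tau$, so that $\beta_+-\beta_-\asymp\tau$. We specify laws of the form

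$$P[Y\le y\mid X=x,Z=z]=F_0(y-g(x))+z\,G(x,y),\tag{1}$$

where $G$ has bounded support in $y$ and $\int G\,dy=0$. For $z=1$, the quantile restriction with slope $\beta_\pm$ fails by the amount

$$\epsilon(x)=G(x,g(x)+\beta_\pm)\pm\tau.$$

Fix $\chi\in C_c^\infty$ with $\chi(0)=1$ and $\int\chi=0$. Subtracting $z\epsilon(x)\chi(y-g(x)-\beta_\pm)$ from (1) restores the restriction exactly. The error law for $z=1$ becomes

$$F_0(e+\beta_\pm)+G(x,g(x)+\beta_\pm+e)-\epsilon(x)\chi(e).\tag{2}$$

Its mean does not depend on $x$.

In each case we check that $\|g\|_{C^s}\to0$, and that the last two terms of (2) contribute $o(1)$ to both norms in Assumption 2. The corrected laws then belong to $\mathcal P$.

We also check that $\int\epsilon^2\le C\kappa^3\tau^2$. The correction then moves the law of the sample by at most $Cn\int\epsilon^2\le C\kappa$ in squared Hellinger distance. It is therefore enough to apply Lemma 4, whose notation we use, to the laws (1). The reference law $P_0$ has $g=G=0$ unless stated otherwise. The cells have side $h$, with $1/h$ an integer.

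**Case 1.** Take $h\asymp a^{1/s}$, $\alpha=\kappa a$ and $b=\kappa\alpha$. Let $\psi\in C_c^\infty((-1,1)^d)$ satisfy $\sum_{v\in\mathbb Z^d}\psi(\cdot-v)=1$. Let the $\xi_v$ be i.i.d. with a smooth compactly supported density. Put

$$g(x)=\alpha\sum_v\xi_v\psi(x/h-v),\qquad G=\mp\tau\Lambda(y-g(x)),\qquad \Lambda(e)=\frac d{de}\big[b\,\chi(e/\alpha)\sin(e/b)\big].$$

Then $\|g\|_{C^s}\le C\kappa$, and (2) does not depend on $x$. The $C^r$ norm of $\tau\Lambda'$ is $O(\tau/b^{1+r})$, a negative power of $n$ because $d>2sr$. Since $\Lambda(0)=1$, we have $|\epsilon|\le C\tau^2/b\le\kappa^2\tau$.

Write $U=U_0\mp U_1$, where

$$U_0=\frac{f_0(y-g(x))}{f_0(y)}-1,\qquad U_1=\frac{z\tau\Lambda'(y-g(x))}{f_0(y)}.$$

We have $\|U\|_\infty\le C(\alpha+\tau/b)$ and

$$n\|U\|_{2,Q}^2\le Ca^{-2}(\alpha^2+\alpha\tau^2/b^2)=C\kappa^2+\frac{C}{\kappa^5na^3}.$$

This is a negative power of $n$ because $d>s$. Cells that do not touch involve disjoint sets of the $\xi_v$.

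Fix a union $A$ of a bounded number of cells, and an order $i$. The difference $E_+U^{\otimes i}-E_-U^{\otimes i}$ involves only products with an odd number of factors $U_1$. Writing sines and cosines as exponentials turns each product into a sum of terms whose phase is $\sum\pm g(x_l)/b$, with an odd number of summands.

Let $\partial$ be the sum of $\partial/\partial\xi_v$ over the vertices of the cells in $A$. On $A$ we have $\partial g=\alpha$. So $\partial$ of each phase is a constant of absolute value at least $1/\kappa$. Every iterated derivative of the amplitude and of the prior density is bounded, uniformly in the observations. Repeated integration by parts shows that each prior expectation is $O(\kappa^M)$ for every $M$.

The terms of $\mathcal D(A)$ with $i>i_0$ add up to $O(n^{-ci_0})$, and $i_0$ is arbitrary. Hence $\mathcal D(A)$ is smaller than every power of $n$, and Lemma 4(b) applies.

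**Bumps for Cases 2 to 4.** Put $h_1=\kappa^3h$. For each cell $Q$ take a smooth $\psi_Q$ with values in $[0,1]$, supported in the interior of $Q$. Choose it equal to one outside a fraction $C\kappa^3$ of $Q$, with derivatives of order $i$ bounded by $C_ih_1^{-i}$. Let $g=\alpha\sum_Q\xi_Q\psi_Q$ with bounded i.i.d. $\xi_Q$. Then $\|g\|_{C^s}\le C\alpha/h_1^s$.

**Case 2.** We use moment matching, as in Lepski, Nemirovski and Spokoiny (1999). Take $h\asymp a^{1/s}$ and $\alpha=\kappa h_1^s$. Let $\xi_Q$ be Binomial$(M,1/2)$, conditioned to be even under $+$ and odd under $-$. The two laws have the same moments of order below $M$.

Take $\Lambda\in C_c^\infty$ with $\int\Lambda=0$ and $\Lambda=(-1)^i$ near each integer $0\le i\le M$. Under both priors put $G=-\tau\Lambda(y/\alpha)$.

The two norms to be checked are $O(\tau/\alpha^{1+r})$ and $O(\tau/(\alpha h_1^t))$. They tend to zero because $d>2sr$ and $d>2t$. Since $\beta_\pm/\alpha\to0$, the function $\epsilon$ vanishes where $\psi_Q=1$. It is $O(\tau)$ elsewhere, as required.

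Let $P_0$ have $g=0$ and this same $G$. Then $|U|\le C\alpha$. For $i<M$, the $M$th derivative of $U^{\otimes i}$ in $\xi_Q$ is $O(\alpha^M)$. Taylor's formula and the equality of moments give $|E_+U^{\otimes i}-E_-U^{\otimes i}|\le C\alpha^M$. For $i\ge M$ we use the bound $2(C\alpha)^i$. Since $nh^d\ge1$,

$$\mathcal D(Q)\le C(nh^d\alpha^2)^M\le C\kappa^{2M}.$$

For large $M$, Lemma 4(a) applies.

**Case 3.** This adapts the correlated perturbations of Robins et al. (2009). The inequalities defining this case imply $r>1$ and $t<sr$. Put

$$h_*=n^{-1/(d+t/r)},\quad b=h_*^{t/r},\quad h\asymp\kappa^3h_*,\quad \alpha=\kappa h_1^s,\quad \lambda=\tau/\alpha.$$

Then $nh^db\le C\kappa^3$ and $\alpha/b\to0$. Because $2(s+t)<d+t/r$, both $\lambda/h_1^t$ and $\lambda/b^r$ are negative powers of $n$, and $\lambda\le\kappa^2$.

Let the $\xi_Q$ be fair signs. Take an odd $\Lambda\in C_c^\infty$ with $\Lambda(u)=u$ near zero, and on $Q$ put

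$$G=\mp\xi_Q\psi_Q(x)\,\lambda b\,\Lambda(y/b).$$

The two norms to be checked are $O(\lambda/h_1^t)$ and $O(\lambda/b^r)$. Moreover $\epsilon=\pm\tau(1-\psi_Q^2)+O(\lambda\tau)$, which gives the required bound on $\int\epsilon^2$.

On $Q$ write $U=U_0\mp\xi_QU_1$, with $U_0$ as in Case 1 and $U_1$ not random. We have $\|U\|_\infty\le C(\alpha+\lambda)$ and

$$n\|U_0\|_{2,Q}^2\le Cnh^d\alpha^2\le C\alpha,\qquad n\|U_1\|_{2,Q}^2\le Cnh^d\lambda^2b\le C\lambda^2.$$

In the expansion of $U^{\otimes i}$, the products that contain only $U_0$, or only $U_1$, have the same mean under both priors. Every other product contains at least one factor of each kind. Therefore

$$\sum_Q\mathcal D(Q)\le Ch^{-d}(nh^d\alpha^2)(nh^d\lambda^2b)=C(nh^db)(n\tau^2)\le C\kappa,$$

and Lemma 4(a) applies.

**Case 4.** This is the familiar obstruction for quadratic functionals (Bickel and Ritov 1988; Birgé and Massart 1995). Take $nh^d\asymp\kappa^3$ and $\alpha=\sqrt\tau$. Then $\alpha/h_1^s\to0$ because $d>4s$.

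Let $F_1=F_0+\Lambda$, where $\Lambda\in C_c^\infty$ is fixed, small, and a nonzero multiple of $e^2$ near zero. Let $\varepsilon_z$ have law $F_z$ and density $f_z$.

Under $+$, let $Y=g(X)+\varepsilon_Z$ with fair signs $\xi_Q$. The slope is zero.

Under $-$, let $Y=\alpha\xi+\varepsilon_Z$ with a new fair sign $\xi$ for each observation. The conditional quantile in group $z$ is then the constant $-\alpha^2f_z'(0)/(2f_z(0))+o(\alpha^2)$. The slope therefore has exact order $\tau$.

All these laws are in $\mathcal P$, with $(Z,\varepsilon)$ independent of $X$. Take the law under $-$ as $P_0$. Under $+$ we have $|U|\le C\alpha$. Also $E_+U$ vanishes where $\psi_Q=1$ and is $O(\alpha^2)$ elsewhere. Hence

$$\sum_Q\mathcal D(Q)\le Cn\kappa^3\alpha^4+Cn^2h^d\alpha^4\le C\kappa,$$

and Lemma 4(a) applies. ∎

### Corollary

Parts (a) and (c) are immediate from (II). In (b), only the second term of (II) can exceed $d$. If $d\ge2s$, solving its inequalities for $r$ gives $r^*$. If $d<2s$, the only constraint is $d<2sr$. In that case $t/(2s+2t-d)\le d/(2s)$, because either $d>s$ or $d>2t$. ∎

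### Proposition 3

We first record a fact that is used again for Proposition 4. If $\|\hat\Gamma-\Gamma\|_\infty\le n^{-c}$, then

$$E\big[\omega(Z-\hat\Gamma)(q-1\{\varepsilon\le-Z'\theta\})\big]=H\theta+O(n^{-c}\mu).\tag{3}$$

Indeed, $\int_{-z'\theta}^0f(x,z,e)\,de=f(x,z,0)z'\theta+O(|\theta|^{1+\min(r,1)})$, and $E[\omega f_*(Z-\Gamma)Z']=H$.

Define

$$\phi(x,e)=\chi_0(g(x)+e)\int\omega(x,z)\,\bar z\,f(x,z,e-z'\theta)\,\nu(dz),\qquad \phi_b=\phi*k_b.$$

The function $\phi$ is the $W$-weighted density of $(X,R-g(X))$. It has bounded support and a bounded $C^r$ norm in $e$. Since $t\le s$, its $C^t$ norm in $x$ is $\lesssim1$. So the $C^t$ norms of $\phi_b$ and $\partial_e\phi_b$ are $\lesssim1$ and $\lesssim1/b$.

For a given bandwidth, put

$$M(x)=\sup_e|\partial_e\phi_b(x,e)|,\qquad M_Q=\sup_{x\in Q}M(x),\qquad \zeta=\kappa^3\delta/b.$$

By Lemma 3(ii), $|\partial_e^2\phi_b(x,e)|\le M(x)/b$. Restricting $e$ to $\mathcal G$ changes $M(x)$ by $O(n^{-2})$, which is below $\zeta/b$. Let $g_Q$ be the Taylor polynomial of $g$ at the center of $Q$. It is within $C\kappa^2b$ of $g$ on $Q$ and on the small cubes touching $Q$.

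**Step 1: detection.** We have

$$\sqrt n\,b\,\bar h^t\le(nb^2)^{1/2-t/d},\qquad \sqrt n\,b\,(nh^db)^{-1/2}\le C\kappa^{-1}a^{(1-d/s)/2}.$$

Since $nb^2\ge n^{r/(2+r)}/4$, $t>d/2$ and $s>d$, both right sides are at most $\kappa^4$. Thus

$$\bar h^t\le\zeta,\qquad (nh^db)^{-1/2}\le\zeta\le1.\tag{4}$$

The summands of $T_Q(\pi)(x)$ have size and variance at most $C/(h^db)$. Apply Bernstein's inequality on an $n^{-5}$-net of the polynomials and points concerned, and use Lipschitz continuity between net points. W.p.a.1, simultaneously for all $b$, $Q$ and $\|\pi\|_Q\le n$,

$$\|T_Q(\pi)-\Pi_Q\phi_b(\cdot,\pi-g)\|_Q+b\,\|\dot T_Q(\pi)-\Pi_Q\partial_e\phi_b(\cdot,\pi-g)\|_Q\lesssim\zeta.\tag{5}$$

We work on this event. It gives $\hat M_Q\le CM_Q+\tilde O(\zeta/b)$. Taking $\pi=g_Q+e$ with $e\in\mathcal G$, and using (4) for the projection error, gives $\hat M_Q\ge(1-C\kappa^2)M_Q-\tilde O(\zeta/b)$. Consequently:

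- a flagged cube has $M_Q\ge c\delta/b^2$;
- an unflagged cube has $M_Q\le2\delta/b^2$;
- a passable cube has $M_Q\ge c\kappa\delta/b^2$, and hence $\zeta\le C\kappa^2bM_Q$;
- for any fixed $c'>0$, a cube with $M_Q\ge c'\delta/b^2$ is passable.

**Step 2: there are few clusters.** Fix a large cube $\bar Q$. Consider the Taylor polynomials in $x$, at the center of $\bar Q$, of all coordinates of $\partial_e\phi_b(\cdot,e)$ for $e\in\mathcal G$. Among them choose a basis $B_1,B_2,\dots$ of their span with the largest absolute determinant. By Cramer's rule, every member of the family is a combination of the $B_i$ with coefficients in $[-1,1]$. This is the barycentric spanner of Awerbuch and Kleinberg (2008).

Repeat elements if necessary to obtain $N$ of them, and let $e_i$ be the offset that produced $B_i$. By (4), on $\bar Q$,

$$\max_i|B_i(x)|-\tilde O(\zeta/b)\ \le\ M(x)\ \le\ N\max_i|B_i(x)|+\tilde O(\zeta/b).\tag{6}$$

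Let $\mathcal O$ be the set of interior points of $\bar Q$ where $\sum_iB_i^2>(c_1\delta/b^2)^2$, with $c_1$ a small constant. By Step 1 and (6), every flagged cube in $\bar Q$ meets $\mathcal O$, and every small cube whose closure meets $\mathcal O$ is passable. So each cluster contains a whole connected component of $\mathcal O$.

The complement of the zero set of a real polynomial on $\mathbb R^d$ has a number of components bounded in terms of $d$ and the degree (Warren 1968). Apply this to the product of $\sum_iB_i^2-(c_1\delta/b^2)^2$ and the affine functions defining the faces of $\bar Q$. The set $\mathcal O$ is a union of such components. Hence $\bar Q$ contains at most $C$ clusters, and there are at most $Cnb^2$ clusters of bandwidth $b$ in all.

**Step 3: one code follows $g$.** Fix a cluster in $\bar Q$. Use the offsets $e_i$ of Step 2. Let $A_i$ be the Taylor polynomial of $\phi_b(\cdot,e_i)$ at the center of $\bar Q$, and give the root its Taylor polynomial of $g$. Round all coefficients to $\mathcal G$.

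Let $Q$ be in the cluster and let $\pi=g_Q+v$ with $\|v\|_Q\le2\kappa b$. On $Q$,

$$\phi_b(x,e_i+\pi-g)=\phi_b(x,e_i)+v\,\partial_e\phi_b(x,e_i)+O(\kappa^2bM_Q).$$

Combine this with (4), (5) and $\zeta\le C\kappa^2bM_Q$. At $v=0$, the objective in (V) is $\tilde O(\kappa^2bM_Q)$. For general $v$, one coordinate of $T_Q(\pi+e_i)-A_i$ equals $vB_i+\tilde O(\kappa^2bM_Q)$, since $\Pi_Q$ reproduces $vB_i$.

Polynomials of bounded degree satisfy $\|vB_i\|_Q\ge c\|v\|_Q\|B_i\|_Q$, by rescaling and compactness. Also $\max_i\|B_i\|_Q\ge M_Q/(2N)$ by (6). The objective is therefore at least

$$cM_Q\|v\|_Q-\tilde O(\kappa^2bM_Q).$$

Suppose that $\|\pi^--g_Q\|_Q\le\kappa b$. Then $g_Q$ is feasible in (V), and every feasible $\pi$ has $\|v\|_Q\le2\kappa b$. Comparing the two bounds shows that the solution satisfies

$$\|\pi-g_Q\|_Q\le C(\log n)^C\kappa^2b,\tag{7}$$

with constants that do not depend on $Q$ or $\pi^-$.

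Extending a polynomial to a touching cube multiplies its supremum norm by at most $C$. So (7) implies $\|\pi-g_{Q_1}\|_{Q_1}\le\kappa b$ for each child $Q_1$ of $Q$. By induction (7) holds throughout the cluster, with no accumulation of error. The generated function is within $b$ of $g$, and it stays in the list.

**Step 4: selection.** Each list has at most $n^C$ members and is independent of the second block. Apply Lemma 1 to the functions $G(x)+z'\tilde\beta$ on each cluster $\mathcal C$. Since $\mu\le b$, w.p.a.1 we have for all clusters

$$\int_{\mathcal C}(\hat g_b-g)^2\lesssim|\mathcal C|\,b^2+1/n.$$

By Step 2, the sum over clusters is $\lesssim b^2$. Equivalence of norms for polynomials then gives

$$\sum_{Q\text{ flagged}}|Q|\,\|\hat g_b-g\|_Q^2\lesssim b^2.$$

For $b=a$ the same bound holds with the sum over all small cubes, by Lemma 2.

Define $D(x)=\|\hat g_b-g\|_Q/b$, where $b=b(x)$ and $Q$ is the small cube of that bandwidth containing $x$. There are $O(\log n)$ bandwidths, so

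$$\int D(x)^2dx\lesssim1.\tag{8}$$

**Step 5: the bias.** Put $\delta_1=\delta+b_0^{1+r}$, and note that $\delta_1\le n^{-c}\mu$. Let $\Phi(x,u)=\int_0^u\phi(x,e)\,de$ and $\Delta=\hat g-g$. Fix $x$, and let $b=b(x)$ and $Q'$ be as in Section 7.1.

For $b_0\le b'<b$, the small cube of bandwidth $b'$ at $x$ is unflagged, so $|\partial_e\phi_{b'}|\le2\delta/b'^2$ on it. For $b'<b_0$, Lemma 3(i) gives $|\partial_e\phi_{b'}|\le Cb'^{\,r-1}$. Summing Lemma 3(iii) over dyadic bandwidths, we obtain

$$\sup_u|\Phi(x,u)-(\Phi*k_{b/2})(x,u)|\lesssim\delta_1.$$

The same two bounds give $|\partial_e\phi_{b/2}|\le C\delta_1/b^2$ on $Q'\times\mathbb R$. A Taylor expansion of $\Phi*k_{b/2}$ now yields

$$\Phi(x,\Delta(x))=\phi_{b/2}(x,0)\,\Delta(x)+\tilde O\big(\delta_1(1+D(x)^2)\big).$$

By (4), (5) and the derivative bound on $Q'$,

$$|\hat\phi(x)-\phi_{b/2}(x,0)|\lesssim\delta_1(1+D(x))/b.$$

Since $|\Delta|\le bD$, it follows that

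$$\Phi(x,\Delta(x))=\hat\phi(x)\,\Delta(x)+\tilde O\big(\delta_1(1+D(x)^2)\big).\tag{9}$$

Every $\hat g_b$ is within $2\sqrt a$ of $g$. By (4), (5) and Hölder continuity in $e$, the function $\hat\phi$ is uniformly within $n^{-c}$ of $(w_{00},w_{10}')'$. As $w_{00}\ge L^{-3}$, we get $\|\hat\Gamma-\Gamma\|_\infty\le n^{-c}$. Together with the bounded error density, this proves the second part of (IV).

Finally, split $\Phi$ into $\Phi_0$ and $\Phi_1$ as we did $\hat\phi$. Since $\chi_0=1$ between $g$ and $\hat g$, the mean $E[S]$ equals the left side of (3) minus

$$\int\big[\Phi_1(x,\Delta(x))-\hat\Gamma(x)\Phi_0(x,\Delta(x))\big]dx.$$

The linear term in (9) cancels, because $\hat\phi_1-\hat\Gamma\hat\phi_0=0$. By (8) the integral is $\tilde O(\delta_1)$. This proves the first part of (IV). ∎

### Proposition 4

Put $u=g-\tilde g$, $t_0=\min(s,t)$ and $a_j=\min(a,2^{-js})$. Then $\|u\|_{C^s}\le2L$, $\|u\|_\infty\lesssim a$ and $\|D_ju\|_\infty\lesssim a_j$. Also $b_j\le\kappa$ and $2^{-Js}\le a$. Statements about derivatives in $e$ or about $\mathcal B$ concern only the case $d\ge2s$, where $r>1$.

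**Step 1: exponents.** The conditions $d<2sr$ and $d<4s$ give $a^{\min(1+r,3)}\le\delta$. At levels with $2^{-js}\ge a$ we have $b_j=a^2/\kappa$, so $a_jb_j^r\le\delta$. Moreover, for all $j\le J$:

$$\text{if }d<2s:\qquad a_jb_j^r\le\delta,\quad 2^{-Js}\le\delta;\tag{10}$$

$$\text{if }d\ge2s:\qquad a_j\min(2^{-jt},b_j^r)\le\delta,\quad 2^{-J(s+t)}\le\delta,\quad a_jb_j^{(r-1)/3}\le\sqrt\delta,\quad 2^{-Js}\le\sqrt\delta.\tag{11}$$

To check these at $\eta=0$, write $h=2^{-j}\in[n^{-1/d},a^{1/s}]$, so that $a_j=h^s$ and $b_j=1/(nh^d)$. Coarser levels are no worse.

A power of $h$ is largest at an endpoint. The endpoint values are $n^{-s/d}$ and $a^{1+2r}$ for $a_jb_j^r$. They are $n^{-s/d}$ and $a^{(1+2r)/3}\le a^{(1+r)/2}$ for $a_jb_j^{(r-1)/3}$.

When $d\ge2s$, the function $h^s\min(h^t,(nh^d)^{-r})$ is largest where its two branches meet. Its value there is $n^{-(s+t)/(d+t/r)}$, which is below $n^{-1/2}$ by a power of $n$. The remaining inequalities follow directly from the hypotheses.

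**Step 2: the expansion.** Let $V$ be $V_0$ or a coordinate of $V_1$, and write $[\Psi]_V(x)=p(x)E[V\Psi|X=x]$. The function

$$\varphi(x,e)=\int V(x,z)\,f(x,z,e-z'\theta)\,\nu(dz)$$

has $C^t$ norm $\lesssim1$ in $x$ and bounded $C^r$ norm in $e$. Define

$$\gamma_b=[k_b(R)]_V=(\varphi*k_b)(x,-u),\qquad \dot\gamma_b=[k_b'(-R)]_V=\partial_e(\varphi*k_b)(x,-u),$$

and let $b=0$ mean no convolution. By Lemma 3(i), $|\gamma_b-\gamma_0|\le Cb^r$ and $|\dot\gamma_b-\dot\gamma_0|\le Cb^{r-1}$. By Lemma 2, uniformly in $j$,

$$\gamma_{b_j}=1+O(n^{-c})\ \text{ for }V_0,\qquad \gamma_{b_j}=O(n^{-c})\ \text{ for }V_1.\tag{12}$$

Taylor's formula gives

$$[\Psi_0]_V=\xi_V+\gamma_0u+\tfrac12\dot\gamma_0u^2+\tilde O(\delta),\qquad \xi_V=[q-1\{\varepsilon\le-Z'\theta\}]_V=\tilde O(\mu).\tag{13}$$

The quadratic term is omitted when $d<2s$. We write $\mathcal L_Vv=[\mathcal Lv]_V=\sum_j\gamma_{b_j}D_jv$, and define $\mathcal B_V$ in the same way.

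**Step 3: a norm for test functions.** Put

$$\|\lambda\|_{\mathcal S}=\|\lambda\|_\infty+\max_{j\le J}\frac{\|\lambda-\Pi_j\lambda\|_\infty}{2^{-jt_0}+a^r},\qquad \|y\|_*=\sup_{\|\lambda\|_{\mathcal S}\le1}\int\lambda y\ \le\ \|y\|_\infty.$$

Let $\|\lambda\|_{\mathcal S}\le1$. On each cube of level $j$, the function $\lambda$ is within $C(2^{-jt_0}+a^r)$ of a function whose $C^{t_0}$ norm on that cube is $\lesssim1$. To see this, take $\sum_{l\le i}D_l\lambda$, where $i$ is the largest level at most $j$ with $2^{-it_0}\ge a^r$. Each summand is a polynomial of size $C2^{-lt_0}$ on a cube of side $2^{-l}$, so its $C^{t_0}$ norm is bounded.

Multiplying such approximations and applying Taylor's formula gives the first inequality below. The second follows from the definition and $J\le C\log n$.

$$\|\lambda_1\lambda_2\|_{\mathcal S}\lesssim\|\lambda_1\|_{\mathcal S}\|\lambda_2\|_{\mathcal S},\qquad \Big\|\sum_jD_j\lambda_j\Big\|_{\mathcal S}\lesssim\max_j\|\lambda_j\|_{\mathcal S}.\tag{14}$$

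We also have

$$\sup_{0\le b\le1}\|\gamma_b\|_{\mathcal S}\lesssim1,\qquad \|u\dot\gamma_0\|_{\mathcal S}\lesssim1.\tag{15}$$

To prove (15), convolve once more with $k_a$, call the result $\varphi^*$, and expand in $e$ around zero. Up to $\tilde O(a^r)$, both functions become linear combinations of $u^i\,\partial_e^i\varphi^*(\cdot,0)$ with $0\le i<r$. The second factor is bounded and has $C^{t_0}$ norm $\lesssim a^{-i}$. The standard inequality

$$\|y_1y_2\|_{C^\alpha}\le C\big(\|y_1\|_\infty\|y_2\|_{C^\alpha}+\|y_1\|_{C^\alpha}\|y_2\|_\infty\big)$$

(Hörmander 1976, Appendix A) shows that each product has $C^{t_0}$ norm $\lesssim1$.

**Step 4: the error in the linear correction.** Let

$$y_V=\gamma_0u-\mathcal L_Vu=\sum_j(\gamma_0-\gamma_{b_j})D_ju+\gamma_0(u-\Pi_Ju).$$

We claim that

$$\|y_V\|_*+\|u-\Pi_Ju\|_*\lesssim\delta,\qquad \|y_V\|_\infty+\|u-\Pi_Ju\|_\infty\lesssim\min(a,\sqrt\delta).\tag{16}$$

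The second bound follows from Step 1, and so does the first when $d<2s$. Let $d\ge2s$ and $\|\lambda\|_{\mathcal S}\le1$. Orthogonality gives $\|u-\Pi_Ju\|_*\lesssim2^{-Js}(2^{-Jt_0}+a^r)\lesssim\delta$. By (14) and (15), the same bound holds for the last term of $y_V$.

For the $j$th term of the sum, the direct bound is

$$\Big|\int\lambda(\gamma_0-\gamma_{b_j})D_ju\Big|\lesssim a_jb_j^r.$$

This suffices when $2^{-js}\ge a$. Otherwise work on a cube of level $j-1$, and put $\varphi^\sharp=\varphi-\varphi*k_{b_j}$. Approximate $\gamma_0-\gamma_{b_j}=\varphi^\sharp(x,-u(x))$ in three moves:

1. Replace $u$ by its Taylor polynomial. This costs $C2^{-js}b_j^{r-1}$.
2. Project $\varphi^\sharp(\cdot,e)$ on polynomials of degree less than $t$. This costs $\tilde O(2^{-jt})$ and preserves the bounded $C^r$ norm in $e$.
3. Expand in $e$ around zero. This costs $\tilde O(a^r)$.

The result is a polynomial in $x$ of degree at most $t+rs$. By Step 3, $\lambda$ is within $\tilde O(2^{-jt_0}+a^r)$ of a polynomial of degree less than $s$, and this error is multiplied by $|\gamma_0-\gamma_{b_j}|\le Cb_j^r$.

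The function $D_ju$ is orthogonal to the product of the two polynomials. So the integral is also

$$\lesssim a_j\big(2^{-jt}+a_jb_j^{r-1}+a^r\big).$$

The smaller of the two bounds is $\tilde O(\delta)$ by (11). This proves (16).

**Step 5: means.** Let $\mathbb E$ integrate over the blocks used in (VI). Define

$$\mathcal Av=\Pi_J(v-\mathcal L_{V_0}v)=\Pi_J\sum_j(1-\gamma_{b_j})D_jv.$$

By (12), $\mathcal A$ has norm at most $n^{-c}$ on $L^\infty$ and on $L^2$. Its adjoint is $\lambda\mapsto\sum_jD_j((1-\gamma_{b_j})\Pi_J\lambda)$. By (14) and (15), both $\mathcal A$ and $\Pi_J$ therefore have norm $\lesssim1$ for $\|\cdot\|_*$.

Choose $I$ so that $\mathcal A^I$ has norm at most $1/n$ on $L^\infty$. Since (VI) is linear, its output satisfies

$$\mathbb Ev^{(I)}-\Pi_Ju=\sum_{i<I}\mathcal A^i\,\Pi_J\big(\mathbb E[\Psi]_{V_0}-\mathcal L_{V_0}u\big)-\mathcal A^I\Pi_Ju.\tag{17}$$

Suppose that $d\ge2s$, and apply (17) with $\Psi=\Psi_0$. By (13) and (16), the common mean of $v_1$ and $v_2$ is $\bar v=u+y_1+y_2$, where

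$$\|y_1\|_*\lesssim\delta,\qquad \|y_1\|_\infty\lesssim\min(a,\sqrt\delta),\qquad \|y_2\|_\infty\lesssim a^2+\mu.$$

Both $u+y_1$ and $y_2$ are in the range of $\Pi_J$.

By independence, $\mathbb E\mathcal B_V(v_1,v_2)=\mathcal B_V(\bar v,\bar v)$. Dropping $y_2$ from this expression costs $\tilde O(a^3+a\mu)$. Replacing each $\dot\gamma_{b_{jl}}$ by $\dot\gamma_0$ then costs

$$\tilde O\Big(\max_j\,b_j^{2(r-1)/3}(a_j+\sqrt\delta)^2\Big)=\tilde O(\delta),$$

by (11). What remains is $\frac12\dot\gamma_0u^2+u\dot\gamma_0y_1+\tilde O(\delta)$. Using (14) and (15) for the middle term, we obtain

$$\big\|\mathbb E\mathcal B_V(v_1,v_2)-\tfrac12\dot\gamma_0u^2\big\|_*\lesssim\delta+a\mu.$$

Thus, for every $d$ covered by the proposition, (13) and (16) give

$$\big\|\mathbb E[\Psi_1]_V-\mathcal L_Vu-\xi_V\big\|_*\lesssim\delta+a\mu.\tag{18}$$

Now apply (17) with $\Psi=\Psi_1$. It shows that $\mathbb Ev-\Pi_Ju$ is a sum of two functions. One has $*$-norm $\lesssim\delta+a\mu$, and the other has supremum norm $\lesssim\mu$.

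Let $V$ be a coordinate of $V_1$, and put $\lambda_V=\sum_jD_j\gamma_{b_j}$. Then $\|\lambda_V\|_{\mathcal S}\lesssim1$, and $\|\lambda_V\|_\infty\le n^{-c}$ by (12). The corresponding coordinate of $E[S]$ is

$$\int[\Psi_1]_V-\int\lambda_Vv.\tag{19}$$

By (18) and the decomposition of $\mathbb Ev-\Pi_Ju$, its mean is $\int\xi_V+O(n^{-c}\mu)$. Applying (3) with $\tilde\Gamma$ gives $\mathbb EE[S]=H\theta+O(n^{-c}\mu)$.

**Step 6: variances.** We show by induction that every iterate $y$ of (VI) satisfies

$$\mathrm{Var}\int\lambda y\lesssim\|\lambda\|_2^2/n\qquad\text{for all fixed }\lambda\in L^2.\tag{20}$$

We first draw two consequences of (20). The recursion for the means gives $\|\mathbb Ey\|_\infty\lesssim a$. Taking for $\lambda$ the kernel of $D_j$ at $x$ therefore gives $\mathbb E(D_jy(x))^2\lesssim\sigma_j^2$. Since $R$ has a bounded conditional density, and $v_1,v_2$ are independent,

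$$\mathbb EE[(\mathcal Ly)^2|X]\lesssim\max_j\frac{\sigma_j^2}{b_j}=\kappa,\qquad \mathbb EE[\mathcal B(v_1,v_2)^2|X]\lesssim\max_{j,l}\frac{\sigma_j^2\sigma_l^2}{b_{jl}^3}=\kappa^2.\tag{21}$$

Next, given $v_2$, the integral $\int\lambda\mathcal B_V(v_1,v_2)$ is the inner product of $v_1$ with $\frac12\sum_{j,l}D_j(\lambda\dot\gamma_{b_{jl}}D_lv_2)$. The expected squared $L^2$ norm of this function is $\lesssim\sigma_J^2\|\lambda\|_2^2$. The conditional mean $\int\lambda\mathcal B_V(\bar v,v_2)$ is treated in the same way. Hence

$$\mathrm{Var}\int\lambda\,\mathcal B_V(v_1,v_2)\lesssim\kappa^2\|\lambda\|_2^2/n.\tag{22}$$

For the induction, $\int\lambda v^{(i+1)}$ is a sum of three terms:

- $\int(\mathcal A^*\lambda)\,v^{(i)}$, which is covered by the induction hypothesis;
- $\int(\Pi_J\lambda)\,[\Psi]_{V_0}$, which is constant for $\Psi_0$ and is covered by (22) for $\Psi_1$;
- a centered block average, whose variance is $\lesssim\|\Pi_J\lambda\|_2^2/n$ by (21).

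This proves (20), first for the runs with input $\Psi_0$ and then for the run with input $\Psi_1$.

By (20), (22) and $\|\lambda_V\|_2\le n^{-c}$, the variance of (19) is at most $n^{-1-c}$. Chebyshev's inequality gives the first part of (IV).

Finally, $E|V_1\Psi_0-S_0|^2\le n^{-c}$ by Lemma 2. The remaining terms of $S$ are controlled by (21). Markov's inequality gives the second part of (IV). ∎

### Lemmas

**Lemma 1.** *Let $A\subset[0,1]^d$, and let $\mathcal F$ be a finite set of functions of $(x,z)$ bounded by a constant. Put $G_0=g(x)+z'\beta_0$. Let $\hat G$ minimize the block average of $1\{X\in A\}\rho_q(Y-G(X,Z))$ over $\mathcal F$. With probability at least $1-n^{-3}$,*

$$E[1_A(\hat G-G_0)^2]\le C\min_{G\in\mathcal F}E[1_A(G-G_0)^2]+C\log(n|\mathcal F|)/m.$$

*Proof.* The conditional excess risk of a displacement $v$ is $\int_0^v(F(e|x,z)-q)\,de$. For bounded $v$ it lies between $cv^2$ and $Cv^2$, by Assumption 3. The loss difference is at most $|v|$ in absolute value, so its variance is at most $C$ times the excess risk $\mathcal E(G)$.

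By Bernstein's inequality and a union bound, every empirical excess risk is within $\mathcal E(G)/2+C\log(n|\mathcal F|)/m$ of $\mathcal E(G)$, with the stated probability. Comparing $\hat G$ with the best member of $\mathcal F$ finishes the proof. ∎

**Lemma 2.** *From a bounded number of blocks one can construct $\tilde\beta$, $\tilde g$, $\omega$ and $\tilde w$ such that w.p.a.1:*

*(i) $|\tilde\beta-\beta_0|+\|\tilde g-g\|_\infty\lesssim a$ and $\|\tilde g\|_{C^s}\le L$;*

*(ii) $1/L\le\omega\le L$ and $\sup_z\|\omega(\cdot,z)\|_{C^t}\le\log n$;*

*(iii) $\|\tilde w-w\|_\infty\le n^{-c}$ and $\|\tilde w\|_{C^t}\le C\log n$.*

*For each fixed law, $E(\omega-f_*)^2\to0$ in probability.*

*Proof.* (i) Partition $[0,1]^d$ into cubes of side $\asymp a^{1/s}$. Apply Lemma 1 to a $1/n$-net of the bounded functions of the form "piecewise polynomial plus $z'\beta$". Here $\log|\mathcal F|\lesssim a^{-d/s}=na^2$, so the $L^2$ error is $\lesssim a$. Assumption 4 gives $|\tilde\beta-\beta_0|\lesssim a$.

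On a new block, apply Lemma 1 separately on each cube $Q$, with the slope fixed at $\tilde\beta$. The squared $L^2(Q)$ error is $\lesssim|Q|a^2+1/n\asymp|Q|a^2$. Equivalence of norms for polynomials gives a uniform error $\lesssim a$. Let $\tilde g$ be the nearest element, in supremum norm, of a finite $1/n$-net of the Hölder ball.

(ii) Fix a sequence of smooth functions with values in $[1/L,L]$, starting with the constant one. Choose it uniformly dense among the continuous functions on $[0,1]^d\times[-L,L]^K$ with such values. Keep those of its first $\lfloor\log n\rfloor$ members that satisfy the norm bound. Put

$$\tilde f=\frac{1\{|Y-\tilde g(X)-Z'\tilde\beta|\le b\}}{2b},$$

where $b\asymp n^{-c}$ is dyadic, $b\ge\sqrt a$ and $nb^{d+1}\ge\sqrt n$. Let $\omega$ minimize the block average of $\omega^2-2\omega\tilde f$.

Uniformly over the candidates, this criterion is $E(\omega-f_*)^2-Ef_*^2+o_P(1)$. For a fixed law, members of the sequence approximate $f_*$ arbitrarily well in $L^2$. Consistency follows.

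(iii) On each cube $Q$ of side $b$, estimate $w$ by the average of $\omega\bar Z\bar Z'\tilde f\,1\{X\in Q\}/|Q|$ over a new block. The bias is $\lesssim b^{\min(t,r,1)}$. By Bernstein's inequality, the stochastic error is uniformly $\lesssim n^{-1/4}$. The true $w$ lies in a $C^t$ ball of radius $C\log n$. Project on that ball as in (i). ∎

**Lemma 3.** *Let $\|\phi\|_{C^r(\mathbb R)}\le1$, let $\Phi$ be a primitive of $\phi$, and let $0<b\le1$.*

*(i) For integers $0\le i<r$, $\|(\phi-\phi*k_b)^{(i)}\|_\infty\le Cb^{r-i}$. If $r\le1$, then $\|(\phi*k_b)'\|_\infty\le Cb^{r-1}$.*

*(ii) $\|(\phi*k_b)''\|_\infty\le b^{-1}\|(\phi*k_b)'\|_\infty$.*

*(iii) $\|\Phi*k_b-\Phi*k_{2b}\|_\infty\le Cb^2\|(\phi*k_{b/2})'\|_\infty$.*

*Proof.* The kernel integrates to one, its moments of positive order vanish, and $\int k'=0$. So (i) follows from Taylor's formula. Part (ii) is Bernstein's inequality for bounded functions with spectrum in $[-1/b,1/b]$.

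For (iii), the Fourier transform of $k-k_2$ is supported in $1/4\le|\xi|\le1$. Hence $k-k_2=\vartheta''$ for a Schwartz function $\vartheta$ with $\vartheta*k_{1/2}=\vartheta$. With $\vartheta_b=\vartheta(\cdot/b)/b$, this gives $\Phi*(k_b-k_{2b})=b^2\,\vartheta_b*(\phi*k_{b/2})'$. ∎

**Lemma 4.** *Partition $[0,1]^d$ into at most $n^C$ congruent cubic cells. Consider a reference law $P_0$ and two priors on laws $(1+U)P_0$, all with the same marginal for $X$. For a union of cells $A$, let $\|\cdot\|_{2,A}$ be the $L^2$ norm under $P_0$, or under a power of $P_0$, with every $X$ restricted to $A$. Define*

$$\mathcal D(A)=\sum_{i\ge1}\frac{(2n)^i}{i!}\,\big\|E_+U^{\otimes i}-E_-U^{\otimes i}\big\|_{2,A}^2,$$

*where $E_\pm$ are the prior expectations. Suppose that $\|U\|_\infty+n\|U\|_{2,Q}^2\le n^{-c}$ for every cell $Q$ and every $U$ in either support. The two mixture laws of $n$ observations have total variation distance tending to zero under either of the following conditions.*

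*(a) Under both priors, the restrictions of $U$ to the cells are independent, and $\sum_Q\mathcal D(Q)\to0$.*

*(b) Under both priors, the restrictions of $U$ to families of cells that do not touch are independent. Moreover, for each fixed $M$, the maximum of $\mathcal D(A)$ over unions of at most $M$ cells is smaller than every power of $n$.*

*Proof.* Call a quantity negligible if it is smaller than every power of $n$. It is enough to treat a sample of Poisson size with mean $2n$, which contains at least $n$ observations with probability tending to one. Given $U$, the cells are then independent.

The likelihood ratio on $A$ is $L_A=\prod_{X_l\in A}(1+U(O_l))$, where $O_l$ denotes an observation. For two functions $U$ and $U'$, the inner product of the likelihood ratios under $P_0$ is $\exp(2n\langle U,U'\rangle_A)$. Expanding the exponential shows that the prior means $\bar L_A^\pm$ satisfy

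$$E_0(\bar L_A^+-\bar L_A^-)^2=\mathcal D(A).$$

Under $P_0$, the variable $\log L_Q$ is compound Poisson, and its jumps, mean and variance are all $O(n^{-c})$. Put $p_n=n^{-c/4}$. By Bernstein's inequality, $P_0[L_Q<1-p_n]$ is negligible, uniformly in $U$.

(a) If $\bar L_Q^+<1/2$, then $L_Q<3/4$ with prior probability at least $1/3$. By Markov's inequality, $P_0[\bar L_Q^+<1/2]$ is negligible. The second moments of $\bar L_Q^\pm$ are bounded, so this event is negligible under both mixtures as well. The squared Hellinger distance on $Q$ is therefore at most $2\mathcal D(Q)$ plus a negligible term. Sum over the independent cells.

(b) We use an erasure coupling, as in information percolation (Polyanskiy and Wu 2020). Let $P_Q^U$ and $P_Q^0$ be the laws of the data in $Q$. Let $R_Q^U$ be the positive part of $P_Q^U-(1-p_n)P_Q^0$, normalized to be a probability. By the tail bound above,

$$P_Q^U=(1-p_n)P_Q^0+p_nR_Q^U$$

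up to a negligible error in total variation.

So, up to a negligible error, the data can be generated as follows. Declare each cell active with probability $p_n$, independently of everything else. Draw from $R_Q^U$ in active cells and from $P_Q^0$ in the others.

There are at most $C_Mn^C$ connected sets of $M$ cells. For a large fixed $M$, with probability tending to one, none of them is entirely active. Condition on such a pattern. The data in the different active components are independent under both priors.

On a component $\mathcal C$ the law is $E_\pm\bigotimes_{Q\in\mathcal C}R_Q^U$. Up to a negligible error, this is a linear combination of the laws

$$\Big(E_\pm\bigotimes_{Q\in A}P_Q^U\Big)\otimes\bigotimes_{Q\in\mathcal C\setminus A}P_Q^0,\qquad A\subset\mathcal C.$$

The coefficients are the same under both priors and are bounded by $p_n^{-M}$. For each $A$, the two laws differ by at most $\mathcal D(A)^{1/2}$, which is negligible. Summing over at most $n^C$ components completes the proof. ∎
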